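# A short proof that k consecutive degenerate pivots suffice in the network simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the network simplex algorithm for the uncapacitated minimum cost flow problem, started from a strongly feasible basis. Aghababazadeh and Rostamy-Malkhalifeh state that entering arcs can be chosen, without finding a negative cost augmenting cycle, so that a basis with $k$ degenerate arcs is followed by at most $k$ consecutive degenerate pivots, during which no entering arc leaves again. We give a short proof of this statement. Their particular entering rule exceeds the bound on a network with seven nodes, so we replace it. Our rule gives priority to the first arcs of cheapest walks with at most $k$ arcs in a contracted network. With $n$ arcs in the network, these are found in $O((k+1)n)$ operations at each new flow. One extremal choice proves the bound, whether or not the current flow is optimal.

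*Keywords:* Minimum cost flow; Network simplex algorithm; Degenerate pivot; Strongly feasible basis; Stalling.

## 1 Introduction

A degenerate pivot changes the basis but not the flow. Cunningham [4] prevented cycling by keeping the bases strongly feasible. He later showed that exponentially many consecutive degenerate pivots can still occur, which is called stalling, and gave entering rules that prevent it [5]. In terms of the number $k$ of degenerate basic arcs, Goldfarb, Hao and Kai [6] obtained the bound $k(k+1)/2$. Ahuja, Orlin, Sharma and Sokkalingam [2] reduced it to $k$ by taking the entering arcs from a suitable negative cost augmenting cycle. Aghababazadeh and Rostamy-Malkhalifeh [1] claim the same bound without such a cycle, together with the property that every entering arc stays basic until the degenerate sequence ends.

Linear bounds are also known beyond networks. At a nonoptimal vertex, Kabadi and Punnen [7] use an improving circuit for totally unimodular programs, and Kukharenko and Sanità [8] use an improving feasible direction for general programs. Like a negative augmenting cycle, these guides do not exist at an optimal vertex. Sanità [9, Lemma 5] treats that case by a second argument, which maintains an optimal dual solution. The rules in [8, 9] also prescribe their own leaving variables.

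We prove the claim of [1] with a different entering rule. The change is necessary, because Section 4 shows that the claim is false for the rule printed there. The proof consists of a standard description of one pivot (Lemma 3.1) and one extremal choice (Theorem 5.1). It makes no distinction between optimal and nonoptimal flows. It therefore needs neither an improving cycle or direction nor an optimal dual solution, and it also dispenses with the stages and levels of [1].

The closest earlier work is [2], from which we take the idea of fixing a small set of candidate arcs for the whole degenerate sequence. The view of degenerate pivots as shortest path steps goes back to [5, 6], and our walks are computed by Bellman's recursion [3]. Our contribution is the observation that bounding the length of the walks gives a suitable candidate set at every flow, with or without negative cycles.

## 2 The network simplex algorithm and strongly feasible bases

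Let $G=(N,A)$ be a connected directed network with $n$ arcs, real costs $c_{ij}$, supplies $b_i$ and a root $r$. The problem is

$$\min \sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i\ \ (i\in N),\qquad x\ge 0 .$$

A *feasible basis* is a spanning tree $T$ for which some feasible flow $x$ vanishes outside $T$. The arcs of $T$ with zero flow are *degenerate*, and $T$ is *strongly feasible* if they all point towards $r$. The *dual values* of $T$ are defined by $w_r=0$ and $w_i-w_j=c_{ij}$ for $(i,j)\in T$. An arc $(p,q)$ is *eligible* if

$$w_p>c_{pq}+w_q .$$

If no arc is eligible, the basis is optimal and the algorithm stops.

Otherwise an eligible arc $(p,q)$ enters. It closes a cycle with $T$, which we orient along $(p,q)$. The node of this cycle nearest to $r$ in $T$ is its *apex*. If the cycle has no backward arc, the problem is unbounded and the algorithm stops. If it has one, let $\theta$ be the least flow on a backward arc, and call the backward arcs with flow $\theta$ *blocking*. The pivot sends $\theta$ units around the cycle, and it is *degenerate* if $\theta=0$.

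We always use Cunningham's leaving rule [4]: traverse the cycle along its orientation from the apex, and remove the last blocking arc.

## 3 Consecutive degenerate pivots

Let $T_0$ be a strongly feasible basis with flow $x$ and $k$ degenerate arcs. The arcs with positive flow divide $N$ into $k+1$ connected *components*. Let $R$ be the component containing $r$.

In any strongly feasible basis with flow $x$, each component $C\ne R$ contains the tail of exactly one degenerate arc, namely the arc from the top node of $C$ to its parent. We call it the *exit arc* of $C$. Following exit arcs leads from any component to $R$ in at most $k$ steps.

The following facts are standard [4, 5]. We include the proof for completeness.

**Lemma 3.1** *Let $T$ be strongly feasible, and let a pivot with entering arc $(p,q)$ produce $T'$, with dual values $w'$.*

*(a) If the pivot is degenerate, then $p$ lies in a component $C\neq R$, the leaving arc is the exit arc of $C$, and $w'_p<w_p$.*

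*(b) $T'$ is strongly feasible.*

**Proof.** (a) Degenerate arcs point towards $r$. Hence the blocking arcs are exactly the degenerate arcs between the apex and $p$. The last of them is the one nearest to $p$, which is the exit arc of the component of $p$. The tree path from $q$ to $r$ does not use this arc, so $w'_p=c_{pq}+w_q<w_p$.

(b) Arcs off the cycle keep their flow and their direction relative to $r$. Take an arc of $T'$ on the cycle that points away from $r$. If it comes after the leaving arc, it is backward and not blocking, so its flow stays positive. If it comes before the leaving arc, it is forward and gains $\theta$ units, which suffices when $\theta>0$. When $\theta=0$, it lies between the apex and $p$ by (a). It then pointed away from $r$ in $T$ as well, so its flow was already positive. ∎

While the flow remains $x$, we replace each cost $c_{ij}$ by $c_{ij}-w^0_i+w^0_j$, where $w^0$ denotes the dual values of $T_0$. This subtracts $w^0$ from the dual values of every basis and does not affect eligibility. Arcs with positive flow now cost zero. Thus, in every strongly feasible basis with flow $x$, the dual values are constant on components, and

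$$w(C)=\text{the total cost of the exit arcs leading from } C \text{ to } R. \tag{1}$$

## 4 The rule of Aghababazadeh and Rostamy-Malkhalifeh

The rule in [1, Sections 6.1 and 6.2] works in stages. The first stage visits each component and takes an outgoing arc with the largest value of $w_i-w_j-c_{ij}$. This arc enters if the value is nonnegative and its head lies in $R$.

**Example 4.1** Take the nodes $r,s,f,g,a_1,a_2,a_3$, with $b_s=1$, $b_r=-1$ and all other supplies zero. Let $T_0$ consist of an arc of cost $0$ from each nonroot node to $r$. The remaining arcs have costs

$$c_{a_i s}=-1,\qquad c_{a_i f}=0\qquad (i=1,2,3),\qquad c_{fg}=-2 .$$

The only feasible flow is one unit on $(s,r)$, so every pivot is degenerate. The basis $T_0$ is strongly feasible, with $R=\{r,s\}$, $k=5$ and $w=0$.

In whatever order the components are visited, the first stage enters the three arcs $(a_i,s)$. It rejects $(f,g)$ because $g\notin R$. But in an optimal strongly feasible basis the exit arc of $g$ is $(g,r)$, so that of $f$ must be $(f,g)$, and then that of each $a_i$ must be $(a_i,f)$. Hence all three arcs of the first stage must leave again, and four further arcs must enter.

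At least seven consecutive degenerate pivots are therefore needed. This exceeds $k=5$. It also exceeds the value $6$ obtained by counting an artificial root arc as degenerate, as [1] does.

The proof of [1, Theorem 6.3] assumes that the component being examined is attached directly to $R$ in the final basis. The rule does not ensure this, and it fails for the nodes $a_i$.

## 5 An anti-stalling rule from cheapest walks

### 5.1 The candidate arcs

Let $T_0$ be the initial basis or a basis just produced by a nondegenerate pivot, and use the notation and costs of Section 3. Form a network $H$ from $G$ by shrinking each component to a node and deleting the arcs with tail in $R$. Loops and parallel arcs are kept. Walks in $H$ are directed and may repeat nodes and arcs.

For each component $C$, choose a cheapest walk $P_C$ from $C$ to $R$ among those with at most $k$ arcs, breaking ties in favour of fewer arcs. This is possible because there are finitely many such walks and the exit arcs supply one. Let $d(C)$ be the cost of $P_C$ and $h(C)$ its number of arcs. In particular, $d(R)=h(R)=0$. Define

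$$F=\{\text{the first arc of } P_C : C\ne R\}.$$

The set $F$ has $k$ arcs, one with its tail in each component other than $R$.

To compute $F$, put $\delta_0(R)=0$ and $\delta_0(C)=\infty$ for $C\ne R$. For $t=1,\dots,k$, put

$$\delta_t(C)=\min\{c_e+\delta_{t-1}(D): e \text{ is an arc of } H \text{ from } C \text{ to some } D\},$$

where an empty minimum is $\infty$. Then $\delta_t(C)$ is the least cost of a walk from $C$ to $R$ with exactly $t$ arcs. So $h(C)$ is the least $t$ minimizing $\delta_t(C)$, and for $C\neq R$ an arc attaining $\delta_{h(C)}(C)$ serves as the first arc of $P_C$. The construction takes $O((k+1)n)$ operations and makes no test for negative cycles.

### 5.2 The choice of the entering arc

Keep $F$ fixed until the flow changes, and apply the following rule.

> If $F$ contains an eligible arc, enter any such arc. Otherwise enter any eligible arc.

### 5.3 The bound on consecutive degenerate pivots

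**Theorem 5.1** *Start from a strongly feasible basis, and use the entering rule above with Cunningham's leaving rule. Then every basis is strongly feasible. Let $T_0$ be the initial basis or one produced by a nondegenerate pivot, and let it have $k$ degenerate arcs. If $T_0,T_1,\dots,T_M$ are joined by consecutive degenerate pivots, then every arc that enters stays basic through $T_M$, and $M\le k$.*

**Proof.** Strong feasibility is Lemma 3.1(b). We show that every degenerate pivot enters an arc of $F$.

Let $w$ and $w'$ be the dual values before and after such a pivot. By (1) and the definition of $d$, we have $w'\ge d$. By Lemma 3.1(a), it follows that $w-d$ is positive on some component. **Choose $C$ with $w(C)-d(C)$ largest and, subject to this, with $h(C)$ smallest.** Then $C\ne R$. Let $e\in F$ be the first arc of $P_C$, and let $D$ be its head in $H$. The rest of $P_C$ is a walk from $D$ to $R$ with $h(C)-1$ arcs, so

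$$d(D)\le d(C)-c_e,\qquad\text{with equality only if } h(D)<h(C).$$

If $e$ were not eligible, then $w(D)\ge w(C)-c_e$, and subtraction would give

$$w(D)-d(D)\ge w(C)-d(C),\qquad\text{with equality only if } h(D)<h(C).$$

This contradicts the choice of $C$. Hence $F$ contains an eligible arc, and the rule enters an arc of $F$.

By Lemma 3.1(a), the entering arc becomes the exit arc of the component containing its tail. A later degenerate pivot in the sequence could remove it only by entering another arc of $F$ with tail in that component, and there is none. So the $M$ entering arcs stay basic and are distinct, which gives $M\le |F|=k$. ∎

Thus after at most $k$ degenerate pivots the algorithm makes a nondegenerate pivot, stops at an optimal basis, or detects unboundedness. In Example 4.1 it enters $(f,g)$ and then the three arcs $(a_i,f)$, and stops.

**Remark 5.2** No rule has a smaller bound in terms of $k$. In Example 4.1, delete $f$ and $g$ and use $k$ nodes $a_i$. Every pivot is still degenerate. An optimal basis must contain all $k$ arcs $(a_i,s)$, and none of them is in $T_0$.

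## 6 Conclusion

For uncapacitated minimum cost flows with strongly feasible bases, the sharp bound of $k$ consecutive degenerate pivots rests on two facts. A degenerate pivot changes the exit arc of a single component. Whenever such a pivot is possible, one of $k$ fixed arcs, one for each nonroot component, is eligible. The resulting rule has the guarantees announced in [1] and needs no negative cost augmenting cycle. Its cost is $k$ rounds of Bellman's recursion at each new flow.

## References

[1] Z. Aghababazadeh, M. Rostamy-Malkhalifeh, *A new network simplex algorithm to reduce consecutive degenerate pivots and prevent stalling*, Int. J. Industrial Mathematics 8(3) (2016), Article IJIM-00444.

[2] R. K. Ahuja, J. B. Orlin, P. Sharma, P. T. Sokkalingam, *A network simplex algorithm with O(n) consecutive degenerate pivots*, Oper. Res. Lett. 30 (2002) 141–148.

[3] R. Bellman, *On a routing problem*, Quart. Appl. Math. 16 (1958) 87–90.

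[4] W. H. Cunningham, *A network simplex method*, Math. Program. 11 (1976) 105–116.

[5] W. H. Cunningham, *Theoretical properties of the network simplex method*, Math. Oper. Res. 4 (1979) 196–208.

[6] D. Goldfarb, J. Hao, S.-R. Kai, *Anti-stalling pivot rules for the network simplex algorithm*, Networks 20 (1990) 79–91.

[7] S. N. Kabadi, A. P. Punnen, *Anti-stalling pivot rule for linear programs with totally unimodular coefficient matrix*, in: Mathematical Programming and Game Theory for Decision Making, World Scientific (2008).

[8] K. Kukharenko, L. Sanità, *On the number of degenerate simplex pivots*, Math. Program. 216 (2026) 757–791; arXiv:2311.15799.

[9] L. Sanità, *Polynomial sequences of Simplex pivots on 0/1-polytopes*, arXiv:2611.26830 (2026).
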